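# Limit Points and Lengths of Proximal Sequences, and the Total Curvature of Shortest Paths on Convex Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far one can improve the localization, due to Papa Quiroz and Oliveira, of the limit of the proximal point method for continuous quasiconvex functions with a minimizer. Their constant 2 is optimal on every Hadamard manifold of dimension at least two. However, the iterates satisfy a stronger Fejér inequality, in which distances are measured around the limiting sublevel set $U$. In $\mathbb R^n$ this inequality describes exactly the closure of the set of possible limits in two cases: when $U$ has empty interior, and when $U$ is a smooth strictly convex body and the initial point is close enough to it. In the second case the extremal trajectories are involutes of shortest paths on $\partial U$.

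The same construction relates $L_n$, the worst ratio between the length of a proximal sequence and its initial distance to $U$, to $T_n$, the supremum of the total curvatures of shortest paths on boundaries of convex bodies in $\mathbb R^n$. For $n\ge2$ we prove
$$\pi\,5^{(n-3)/4}\le T_n\le 2L_n\le 4^n .$$
To our knowledge, $T_n$ was known to be finite only for $n\le 3$.

**Keywords:** Proximal Point Methods, Quasiconvex Functions, Fejér Convergence, Involutes, Shortest Paths, Total Curvature.

## 1 Introduction

We consider the problem
$$\min_{x\in M} f(x),\tag{1.1}$$
where $M$ is a Hadamard manifold and $f:M\to\mathbb R$ is continuous, quasiconvex and has a minimizer. Given $x^0\in M$ and parameters $\lambda_k>0$, a *proximal sequence* is defined by
$$x^k\in\arg\min\{f(x)+(\lambda_k/2)d^2(x,x^{k-1}):x\in M\}.\tag{1.2}$$
Ferreira and Oliveira [7] proved that it converges to a minimizer if $f$ is convex and
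$$\sum_{k=1}^\infty 1/\lambda_k=+\infty.\tag{1.3}$$
For quasiconvex $f$, Papa Quiroz and Oliveira [12] showed that it converges to a point $\bar x$ of
$$U=\{x\in M: f(x)\le \inf_j f(x^j)\}.$$
Writing $\rho(x,U)$ for the distance from $x$ to $U$, their Proposition 4.4 adds that
$$d(x^0,\bar x)\le 2\rho(x^0,U).\tag{1.4}$$

When (1.1) has many solutions, (1.4) gives information on which of them the method selects. It suggests two questions. Which points can be the limit, if only $x^0$ and $U$ are known? What is lost if the left side of (1.4) is replaced by the length of the sequence?

On the first question, it is classical that $\bar x$ is the projection of $x^0$ when $U$ is an affine subspace of $\mathbb R^n$, see [5, Chapter 5]. The closest work we know is that of Longinetti, Manselli and Venturi [9]. They showed that, in the plane, steepest descent curves outside a convex body are confined to regions bounded by involutes.

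On the second question, Manselli and Pucci [10] bounded the length of steepest descent curves by means of the mean width. Daniilidis et al. [6] extended this to self-contracted curves and proximal sequences, and Ohta [11] gave estimates on Hadamard manifolds. We also recall an informal announcement by S. Bubeck of unpublished work with O. Angel, T. Merchán and F. Nazarov, giving exponential upper and lower bounds for self-contracted curves. We therefore claim no priority for the exponential order of $L_n$, although we prove all that we use.

Both questions turn out to be linked to a problem of convex geometry. Agarwal et al. [1] asked whether shortest paths on convex surfaces in $\mathbb R^3$ have bounded total curvature. Bárány, Kuperberg and Zamfirescu [4] showed that it can exceed $2\pi$. Lebedeva and Petrunin [8] proved that it is bounded, with a very large constant. We know of no earlier bound in higher dimension.

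Our main results are the following.

- On every Hadamard manifold, proximal sequences are Fejér convergent to $\partial U$ for the length distance of $M\setminus\operatorname{int}U$ (Theorem 3.2). The constant in (1.4) is optimal whenever $\dim M\ge2$ (Corollary 4.1).
- In $\mathbb R^n$, this Fejér inequality is, up to closure, the only restriction on the limit in two cases. In the first, $U$ has empty interior (Theorem 4.1). In the second, $U$ is a smooth convex body, and the points of $\partial U$ visible from $x^0$ are closer to $x^0$ than the injectivity radius of $\partial U$ (Theorem 4.3).
- Every shortest path on the boundary of a convex body in $\mathbb R^n$ has total curvature at most $2L_n\le4^n$, and at most 48 if $n=3$ (Theorem 5.2). Exponential growth in $n$ does occur (Theorem 5.3).

The link is that the involute of a shortest path can be followed arbitrarily closely by proximal sequences. This rests on a visibility property which appears among the problems of Petrunin [13], where it is credited to A. Milka. We prove the form we need in Lemma 4.2.

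Section 2 collects known facts. Section 3 reduces proximal sequences to chains of projections. Section 4 studies the limit point, and Section 5 studies length and total curvature. Section 6 lists what remains open.

## 2 Some Basic Facts on Projections and Shortest Paths

Throughout, $n=\dim M\ge2$, and $P_K$ denotes the projection onto a nonempty closed convex set $K$.

**Theorem 2.1** *On a Hadamard manifold, $P_K$ is nonexpansive, and $\rho(\cdot,K)$ is convex and 1-Lipschitz. If $f$ is convex and continuous and $\lambda>0$, then $\varphi=f+(\lambda/2)d^2(\cdot,y)$ has a unique minimizer $J^f_\lambda y$. The map $J^f_\lambda$ is nonexpansive, and for all $z\in M$*
$$\varphi(z)\ge\varphi(J^f_\lambda y)+(\lambda/2)d^2(z,J^f_\lambda y).$$

**Proof.** See [3, Chapter 2]. ■

Let $g$ be convex and $\beta$-Lipschitz. Adding the last inequality for $f$ and for $f+g$, each evaluated at the other minimizer, we obtain
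$$d(J_\lambda^fy,J_\lambda^{f+g}y)\le\beta/\lambda.\tag{2.1}$$

**Assumption A.** $f:M\to\mathbb R$ is continuous and quasiconvex, and has a minimizer.

**Theorem 2.2** ([12, Section 4.2]) *Under Assumption A, let $V_k=\{x:f(x)\le f(x^k)\}$. These closed convex sets decrease to $U$, we have $x^k=P_{V_k}x^{k-1}$, and $\{x^k\}$ converges to a point of $U$.*

**Proof.** We recall the argument, which needs no bound on $\lambda_k$. By (1.2), $f(x^k)\le f(x^{k-1})$, and no point of $V_k$ is closer to $x^{k-1}$ than $x^k$. Hence $d(x^k,u)$ is nonincreasing for every $u\in U$. So there is a cluster point. It belongs to $U$ by continuity, and is therefore the limit. ■

A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. It is *smooth* if its boundary is $C^\infty$.

The *total curvature* $\operatorname{tc}(c)$ of an arc $c$ is the supremum, over inscribed polygons, of the sum of the angles between consecutive edge vectors. It is lower semicontinuous under uniform convergence, and equals $\int\|c''\|$ for smooth arcs of unit speed.

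**Theorem 2.3** *If $c:[0,\ell]\to\partial C$ is a unit speed shortest path on the boundary of a convex body and $\ell'<\ell$, then $c|_{[0,\ell']}$ is the only shortest path between its end points.*

**Proof.** This is clear for $n=2$. For $n\ge3$, $\partial C$ is an Alexandrov space of nonnegative curvature, see [2], and in such spaces shortest paths do not branch. ■

**Theorem 2.4** *Every compact convex set $A\subset\mathbb R^m$ satisfies $\operatorname{vol}(A-A)\le\binom{2m}{m}\operatorname{vol}(A)$.*

**Proof.** See Rogers and Shephard [14]. ■

## 3 Proximal Sequences on Hadamard Manifolds

In this section $C$ is a nonempty closed convex subset of a Hadamard manifold $M$.

### 3.1 Chains of Projections

**Definition 3.1** *A* chain *from $x$ to $C$ is a finite sequence $z^0=x$, $z^j=P_{K_j}z^{j-1}$, where $K_1\supset\dots\supset K_N=C$ are closed convex sets. Its length is $\sum_j d(z^j,z^{j-1})$. We denote by $\Lambda(x,C)$ the closure of the set of end points $z^N$ of all such chains.*

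**Theorem 3.1** *Let $z^0,\dots,z^N$ be a chain from $x$ to $C$, let $\{\lambda_k\}$ satisfy (1.3), and let $\epsilon>0$. There is a convex Lipschitz function $f$ with $\arg\min f=C$ whose proximal sequence from $x$ satisfies*
$$d(x^{k_j},z^j)<\epsilon\quad(0\le j\le N),\qquad d(\bar x,z^N)<\epsilon,$$
*for some indices $0=k_0<\dots<k_N$.*

**Proof.** We construct $f_j=\sum_{i\le j}\beta_i\rho(\cdot,K_i)$, with $\beta_i>0$, whose proximal sequence satisfies $d(x^{k_i},z^i)<\epsilon$ for $i\le j$. Start with $f_0=0$ and $K_0=M$.

Suppose that $f_j$ is given. By (2.1) and nonexpansiveness, adding $\beta_{j+1}\rho(\cdot,K_{j+1})$ moves each of the first $k_j$ iterates by at most $\beta_{j+1}\sum_{k\le k_j}1/\lambda_k$. Choose $\beta_{j+1}$ so small that the strict inequalities already obtained are preserved.

Now restart the method at time $k_j$ from $z^j$. A proximal step for $\beta_{j+1}\rho(\cdot,K_{j+1})$ advances along the geodesic from $z^j$ to $z^{j+1}$ by $\beta_{j+1}/\lambda_k$, or stops at $z^{j+1}$. This geodesic lies in $K_j$, where the nonnegative function $f_j$ vanishes. So these are also the proximal steps for $f_{j+1}$. By (1.3) they reach $z^{j+1}$ at some time $k_{j+1}>k_j$. By nonexpansiveness, the sequence of $f_{j+1}$ started at $x$ satisfies
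$$d(x^{k_{j+1}},z^{j+1})\le d(x^{k_j},z^j)<\epsilon .$$

Take $f=f_N$. Since $z^N$ is a minimizer, $d(x^k,z^N)$ is nonincreasing, which gives the last assertion. ■

**Definition 3.2** *$L_n$ is the least constant such that $\sum_k\|x^k-x^{k-1}\|\le L_n\,\rho(x^0,U)$ for all proximal sequences in $\mathbb R^n$ under Assumption A.*

**Corollary 3.1** *The following facts hold.*

a. *Under Assumption A, $\bar x\in\Lambda(x^0,U)$.*

b. *Fix parameters satisfying (1.3). The limits of the proximal sequences from $x$, for convex Lipschitz functions with $\arg\min f=C$, form a dense subset of $\Lambda(x,C)$.*

c. *$L_n$ is the least constant such that, for all $x$ and $C$ in $\mathbb R^n$, every chain from $x$ to $C$ has length at most $L_n\,\rho(x,C)$.*

**Proof.** By Theorem 2.2, $x^0,\dots,x^k,P_Ux^k$ is a chain, and $P_Ux^k\to\bar x$. This gives a and one inequality in c. For the functions in b we have $U=C$ by [7], so the remaining statements follow from Theorem 3.1. ■

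### 3.2 Fejér Convergence with the Exterior Distance

Let $W=M\setminus\operatorname{int}C$. For $y,z\in W$, the *exterior distance* $\delta(y,z)\in[0,+\infty]$ is the infimum of the lengths of the curves joining $y$ to $z$ in $W$. By the Arzelà–Ascoli theorem it is lower semicontinuous, and it is attained when finite. Clearly $\delta\ge d$, with equality if $\operatorname{int}C=\emptyset$.

**Theorem 3.2** *If $K\supset C$ is closed and convex, then $P_K(W)\subset W$ and*
$$\delta(P_Kz,u)\le\delta(z,u)\qquad\text{for all } z\in W,\ u\in\partial C.\tag{3.1}$$
*Consequently, if $x\notin C$, every $y\in\Lambda(x,C)$ lies in $\partial C$ and satisfies*
$$\delta(y,u)\le\delta(x,u)\qquad\text{for all }u\in\partial C.\tag{3.2}$$

**Proof.** A point of $W$ is either fixed by $P_K$ or sent to $\partial K$, and $\partial K$ does not meet $\operatorname{int}C$. Thus $P_K$ maps a curve from $z$ to $u$ in $W$ to a curve from $P_Kz$ to $u$ in $W$, without increasing its length. This proves (3.1). Iteration and lower semicontinuity give (3.2). ■

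With $C=U$ and $u=P_Ux^0$, (3.2) gives $\delta(\bar x,P_Ux^0)\le\rho(x^0,U)$, which implies (1.4). Projecting curves by $P_C$ also shows that the restriction of $\delta$ to $\partial C$ is the intrinsic distance of $\partial C$.

## 4 Localization of the Limit Point

We now study when (3.2) is sufficient. Except in Corollary 4.1, from here on $M=\mathbb R^n$.

### 4.1 The Case of Empty Interior

**Theorem 4.1** *Let $C\subset\mathbb R^n$ be a nonempty closed convex set with empty interior, and let $x\notin C$. Then*
$$\Lambda(x,C)=\{y\in C:\|y-u\|\le\|x-u\|\ \text{ for all }u\in C\}.$$

**Proof.** The inclusion $\subset$ is (3.2). Let $y$ belong to the right side. Let $\Pi$ be a hyperplane containing $C$, and let $B$ be the bisector hyperplane of $x$ and $y$. By hypothesis, $C$ lies in the closed half-space bounded by $B$ that contains $y$. If $B$ is parallel to $\Pi$, then $y=P_Cx\in\Lambda(x,C)$.

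Otherwise, $x$ and $y$ have the same projection onto $B\cap\Pi$, and we take it as the origin. We can identify $\mathbb R^n$ with $\mathbb C\times\mathbb R^{n-2}$ so that
$$y=(r,0),\qquad x=(re^{i\alpha},0),\qquad C\subset[0,\infty)\times\mathbb R^{n-2},$$
where $r>0$ and $0<\alpha\le\pi$. For $N\ge2$, project successively onto the convex wedges
$$K_j=\{se^{i\theta}:s\ge0,\ 0\le\theta\le\alpha(1-j/N)\}\times\mathbb R^{n-2},\qquad j=1,\dots,N.$$
We obtain $z^j=(r\cos^j(\alpha/N)\,e^{i\alpha(1-j/N)},0)$, so $z^N\to y$ as $N\to\infty$. A last projection onto $C$ does not increase the distance to $y$. ■

**Corollary 4.1** *On any Hadamard manifold of dimension at least two, the constant 2 in (1.4) cannot be lowered, even for convex Lipschitz functions and prescribed parameters satisfying (1.3).*

**Proof.** In $\mathbb R^n$ take $C=[0,e_1]$ and $x=-e_1$. By Theorem 4.1, $e_1\in\Lambda(x,C)$. So for each $\epsilon>0$ there is a chain with $\|x-z^N\|>(2-\epsilon)\rho(x,K_N)$.

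Intersecting with a large ball, we may assume that the sets $K_j$ are compact. Approximate them from outside, in Hausdorff distance, by nested finite intersections of closed balls whose interiors contain $C$. Projections depend continuously on the point and on the convex set, so the strict inequality persists.

Now identify $\mathbb R^n$ with a tangent space $T_pM$. As $t\to0$, the metrics $d_t(v,w)=d(\exp_p tv,\exp_p tw)/t$ converge locally uniformly to the Euclidean metric. Replace each ball by the $d_t$-ball with the same center and radius. The new intersections are nested, are convex for $d_t$, and converge to the old ones in Hausdorff distance. Hence the successive projections converge, and the strict inequality holds in $M$ for small $t$. Apply Theorem 3.1. ■

### 4.2 Involutes of Shortest Paths

Let $C$ be a smooth convex body, with boundary $\Sigma$ and outer unit normal $\nu$. Let $c:[0,\ell]\to\Sigma$ be a shortest path of unit speed, and write $\nu(t)=\nu(c(t))$. Then $c''=-\kappa\nu$ with $\kappa\ge0$. Define the supporting half-spaces and the *involute* of $c$ by
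$$H_t=\{z:\langle z-c(t),\nu(t)\rangle\le0\}\supset C,\qquad \gamma(t)=c(t)-tc'(t).$$
We have
$$\gamma(0)=c(0),\qquad\gamma(t)\in\partial H_t,\qquad\gamma'(t)=t\kappa(t)\nu(t).\tag{4.1}$$

**Lemma 4.1** *Let $s\in[0,\ell]$, and let $K(t)$ be closed convex sets with $\gamma(t)\in K(t)\subset H_t$. Put $t_j=s(1-j/N)$, $z^0=\gamma(s)$ and $z^j=P_{K(t_j)}z^{j-1}$. Then*
$$\max_{0\le j\le N}\|z^j-\gamma(t_j)\|=O(1/N).$$

**Proof.** The point $\gamma(t_{j-1})$ is within $O(1/N^2)$ of $\gamma(t_j)+(s/N)\gamma'(t_j)$, uniformly in $j$. By (4.1), the projection of the latter point onto $H_{t_j}$, and hence onto $K(t_j)$, is $\gamma(t_j)$. By nonexpansiveness the error grows by $O(1/N^2)$ at each step. ■

**Lemma 4.2** *If $0\le s\le t\le\ell$, then $\gamma(s)\in H_t$.*

**Proof.** Apply Lemma 4.1 to the half-spaces themselves, which need not be nested. By (3.1), no projection increases the exterior distance to $c(t)$. Letting $N\to\infty$, and using that $c$ is a shortest path, we get
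$$\delta(\gamma(s),c(t))\ge\delta(c(0),c(t))=t .$$

Suppose that $\gamma(s)\notin H_t$. Then the segment from $\gamma(s)$ to $c(t)$ lies in $W$, so $\|c(t)-\gamma(s)\|\ge t$. On the other hand,
$$c(t)-\gamma(s)=sc'(s)+\int_s^tc'(r)\,dr .$$
This vector has norm at most $t$, and equality forces $c'$ to be constant on $[s,t]$. But then $\gamma(s)=\gamma(t)\in H_t$, a contradiction. ■

**Theorem 4.2** *There are chains from $\gamma(\ell)$ to $C$ which, as polygonal curves, converge uniformly to $\gamma$ traversed backwards. Moreover,*
$$c(0)\in\Lambda(\gamma(\ell)+\tau\nu(\ell),C)\qquad\text{for every }\tau\ge0 .$$

**Proof.** Let $K(t)=\bigcap_{r\in[t,\ell]}H_r$. These closed convex sets contain $C$ and shrink as $t$ decreases. By Lemma 4.2, $\gamma(t)\in K(t)\subset H_t$. Apply Lemma 4.1 with $s=\ell$, and end with a projection onto $C$, which does not increase the distance to $c(0)$. This proves the first statement.

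For the second, begin with the projection onto $K(\ell)=H_\ell$, which sends $\gamma(\ell)+\tau\nu(\ell)$ to $\gamma(\ell)$. ■

### 4.3 The Smooth Case

For $x\notin C$, let
$$\Sigma_x=\{u\in\Sigma:\langle x-u,\nu(u)\rangle\ge0\}$$
be the part of $\Sigma$ visible from $x$. Denote by $\pi_u$ the orthogonal projection onto $T_u\Sigma$, by $\exp^\Sigma$ the exponential map of $\Sigma$, and by $\iota$ its injectivity radius.

**Assumption B.** $C$ is a smooth convex body, $x\notin C$, and $\|x-u\|<\iota$ for all $u\in\Sigma_x$.

If $C$ is smooth and strictly convex, this holds for every $x\notin C$ close enough to $C$. Otherwise, by compactness, some tangent hyperplane would contain two points of $\Sigma$.

**Theorem 4.3** *Under Assumption B,*
$$\begin{aligned}\Lambda(x,C)&=\{y\in\Sigma:\delta(y,u)\le\|x-u\|\ \text{ for all }u\in\Sigma_x\}\\ &=\{\exp^\Sigma_u(\pi_u(x-u)):u\in\Sigma_x\}.\end{aligned}$$

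**Proof.** Call the two sets on the right $F$ and $E$, in this order. For $u\in\Sigma_x$ we have $\delta(x,u)=\|x-u\|$. So $\Lambda(x,C)\subset F$ by Theorem 3.2.

Next we prove $E\subset\Lambda(x,C)$. Let $y=\exp_u^\Sigma(\pi_u(x-u))$ with $u\in\Sigma_x$. The corresponding geodesic has length $\ell=\|\pi_u(x-u)\|<\iota$, so it is a shortest path. Parametrize it from $y$ to $u$. Then $\gamma(\ell)=u+\pi_u(x-u)$, and $x=\gamma(\ell)+\tau\nu(u)$ with $\tau\ge0$. Theorem 4.2 gives $y\in\Lambda(x,C)$.

It remains to prove $F\subset E$. Let $y\in F$. Since $\delta(y,\cdot)<\iota$ on $\Sigma_x$, the function
$$\Psi(u)=\tfrac12\|x-u\|^2-\tfrac12\delta^2(y,u)$$
is smooth on a neighborhood of $\Sigma_x$ in $\Sigma$. Let $u$ minimize $\Psi$ on the compact set $\Sigma_x$. Let $w\in T_u\Sigma$ satisfy $\exp^\Sigma_uw=y$ and $\|w\|=\delta(y,u)$. Then
$$\operatorname{grad}\Psi(u)=w-\pi_u(x-u),$$
and it suffices to show that this vector is zero. This is clear if $\langle x-u,\nu(u)\rangle>0$, because $u$ is then interior to $\Sigma_x$.

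Otherwise $e=x-u$ is tangent at $u$. Suppose that $w\ne e$. Since $\|w\|\le\|e\|$, we have
$$\langle\operatorname{grad}\Psi(u),e\rangle=\langle w,e\rangle-\|e\|^2<0.$$
The points $u_t=P_C(u+te)$ lie in $\Sigma$ and satisfy $u_t=u+te+O(t^2)$. Hence $\Psi(u_t)<\Psi(u)$ for small $t>0$. The affine function $z\mapsto\langle z-u_t,\nu(u_t)\rangle$ is nonpositive at $u$ and nonnegative at $u+te$. It is therefore nonnegative at $x=u+e$. Thus $u_t\in\Sigma_x$, which contradicts the choice of $u$. ■

**Example 4.1** Let $C$ be the unit ball and $\|x\|=R$, with $1<R<\sqrt{1+\pi^2}$, so that Assumption B holds. A point $u\in\Sigma_x$ makes an angle $\theta\le\arccos(1/R)$ with $x$, and $\|\pi_u(x-u)\|=R\sin\theta$. Maximizing $R\sin\theta-\theta$, we find that $\Lambda(x,C)$ is the cap centered at $P_Cx$ with angular radius
$$\beta(R)=\sqrt{R^2-1}-\arccos(1/R).$$
For $R=3$ this is about $1.60$, slightly more than a hemisphere. The usual Fejér inequality excludes no point of the sphere in this case, since
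$$\|x-u\|^2-\|y-u\|^2=8-2\langle x-y,u\rangle\ge0\qquad\text{for all }y\in\Sigma,\ u\in C.$$

**Remark 4.1** Some restriction on $x$ is necessary in Theorem 4.3. Let $C$ be the unit ball, and let $z$ lie on an edge of a chain, with unit direction $v$. Then $\langle v,u-z\rangle\ge0$ for all $u\in C$, that is, $-\langle v,z\rangle\ge1$. So $z/\|z\|$ turns by at most $\sqrt{1-\|z\|^{-2}}=\beta'(\|z\|)$ per unit decrease of $\|z\|$. Hence, for every $R$, the set $\Lambda(x,C)$ lies in the cap of radius $\beta(R)$. For $R=1+\pi$ this radius is less than $2.7$, whereas $F$ is the whole sphere.

## 5 Length of Proximal Sequences and Total Curvature

Let $T_n$ be the supremum of $\operatorname{tc}(c)$ over all shortest paths $c$ on boundaries of convex bodies in $\mathbb R^n$. Let $\omega_n$ be the volume of the unit ball $B^n$.

### 5.1 The Upper Bounds

The next proof is the mean width argument of [10], with the normal cone estimated by Theorem 2.4.

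**Theorem 5.1** *For $n\ge2$,*
$$L_n\le\frac{n\omega_n}{\omega_{n-1}}\binom{2n-2}{n-1}\le\frac{4^n}{2}.$$

**Proof.** Let $z^0,\dots,z^N$ be a chain to $C$. For $\xi$ in the unit sphere $S$, put $h_j(\xi)=\max_{i\ge j}\langle\xi,z^i\rangle$.

Fix $j\ge1$ with $v=z^{j-1}-z^j\neq0$. Let $Q$ be the convex cone generated by $v$ and the vectors $z^j-z^i$, $i>j$. These generators have pairwise nonnegative inner products. Indeed, $\langle v,z^j-z^i\rangle\ge0$ because $z^i\in K_j$. For $j<i<l$ we have $\|z^i-z^l\|\le\|z^j-z^l\|$, because $z^l\in K_i$, and this gives $\langle z^j-z^i,z^j-z^l\rangle\ge0$. Therefore
$$Q\subset Q^*:=\{\xi:\langle\xi,q\rangle\ge0\text{ for all }q\in Q\}.$$

Let $D=Q^*\cap B^n$. By Moreau's decomposition, every point of $B^n$ is a difference $a-b$ with $a\in Q^*$, $b\in Q$ and $a\perp b$. Hence $B^n\subset D-D$. If $\pi$ is the orthogonal projection onto $v^\perp$, Theorem 2.4 gives
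$$\operatorname{vol}_{n-1}(\pi D)\ge\omega_{n-1}\Big/\binom{2n-2}{n-1}.$$

Since $v\in Q^*$, each point of $D$ can be moved in the direction $v$ until it reaches $Q^*\cap S$. Thus $\pi D=\pi(Q^*\cap S)$. Since $v\in Q$, the set $Q^*\cap S$ lies in the hemisphere centered at $v/\|v\|$, on which $\pi$ is injective with Jacobian $\langle\xi,v\rangle/\|v\|$. Now $h_{j-1}\ge h_j$ on $S$, and $h_{j-1}(\xi)-h_j(\xi)=\langle\xi,v\rangle$ on $Q^*\cap S$. So
$$\int_S(h_{j-1}-h_j)\ge\int_{Q^*\cap S}\langle\xi,v\rangle\,d\xi=\|v\|\operatorname{vol}_{n-1}(\pi D).$$

We sum over $j$. We have $\int_Sh_N=0$. Also $\int_Sh_0\le n\omega_n\rho(z^0,C)$, because the chain lies in the ball of radius $\rho(z^0,C)$ about $P_Cz^0$. The first inequality follows from Corollary 3.1, c. The second follows from $\omega_n/\omega_{n-1}\le\sqrt{2\pi/n}$ and $\binom{2m}{m}\le4^m/\sqrt{\pi m}$. ■

**Theorem 5.2** *For $n\ge2$ we have $T_n\le2L_n\le4^n$. Moreover, $T_3\le48$.*

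**Proof.** First let $C$ be smooth, and use the notation of Subsection 4.2. We have $\rho(\gamma(\ell),C)\le\|\gamma(\ell)-c(\ell)\|=\ell$. By (4.1), Theorem 4.2, Corollary 3.1, c, and the lower semicontinuity of length,
$$\int_0^\ell t\kappa(t)\,dt=\operatorname{length}(\gamma)\le L_n\ell .$$
The reversed curve is also a shortest path, so
$$\int_0^\ell(\ell-t)\kappa(t)\,dt\le L_n\ell .$$
Adding and dividing by $\ell$ gives $\operatorname{tc}(c)\le2L_n$.

Now let $C$ be any convex body, with $0\in\operatorname{int}C$, and let $c:[0,\ell]\to\partial C$ be a unit speed shortest path. Fix $\ell'<\ell$, and choose smooth convex bodies with $(1-1/i)C\subset C_i\subset C$. Let $c_i$ be a shortest path on $\partial C_i$ from $P_{C_i}c(0)$ to $P_{C_i}c(\ell')$. Projecting $c$ shows that its length is at most $\ell'$.

With constant speed parametrizations, a subsequence of $\{c_i\}$ converges uniformly to a curve on $\partial C$ from $c(0)$ to $c(\ell')$, of length at most $\ell'$. By Theorem 2.3 this curve is $c|_{[0,\ell']}$. Lower semicontinuity gives $\operatorname{tc}(c|_{[0,\ell']})\le2L_n$, and we let $\ell'\to\ell$.

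The numerical bounds follow from Theorem 5.1, which gives $L_3\le24$. ■

### 5.2 The Lower Bound

We now go in the opposite direction and turn certain chains into shortest paths.

**Definition 5.1** *A polygon $m_0,\dots,m_N$ is* admissible *if its vertices have the same norm, its edges have the same length $2\mu>0$, the midpoints $a_j=(m_{j-1}+m_j)/2$ are unit vectors, and*
$$\langle m_i-m_{i-1},m_j-m_i\rangle>0\qquad(1\le i<j\le N).\tag{5.1}$$

By (5.1), $m_i$ is the projection of $m_{i-1}$ onto the convex hull of $m_i,\dots,m_N$. So an admissible polygon is a chain.

Define unit vectors $\nu_j\perp a_j$ by
$$m_{j-1}=a_j+\mu\nu_j,\qquad m_j=a_j-\mu\nu_j .$$
Then $\|m_j\|^2=1+\mu^2$ and $\langle\nu_j,m_j\rangle=-\mu$. From (5.1) we get
$$\langle\nu_i,m_j\rangle<-\mu,\qquad\langle\nu_i,a_j\rangle<0\quad(i<j),\qquad\langle\nu_j,\nu_{j+1}\rangle>0.\tag{5.2}$$

**Lemma 5.1** *Let $\xi$ be a unit vector with $\langle m_j,\xi\rangle\ge1$. If $\langle\nu_i,\xi\rangle\ge0$ for some $i\le j$, then $\xi=a_j$.*

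**Proof.** We have $\langle m_j+\mu\nu_i,\xi\rangle\ge1$, while
$$\|m_j+\mu\nu_i\|^2=1+2\mu^2+2\mu\langle\nu_i,m_j\rangle\le1,$$
with equality only for $i=j$. Hence $i=j$ and $\xi=m_j+\mu\nu_j=a_j$. ■

**Proposition 5.1** *Every admissible polygon in $\mathbb R^n$ satisfies $\sum_{j=1}^{N-1}\angle(a_j,a_{j+1})\le T_n$.*

**Proof.** Fix $\epsilon>0$. We shall choose numbers $h_1=0$ and $h_2,\dots,h_N>0$, and put
$$A_i=\{z:\langle\nu_i,z\rangle\ge h_i\},\qquad W_j=A_1\cup\dots\cup A_j .$$
By (5.2), consecutive half-spaces intersect, so $W_j$ is polygonally connected. Write $\hat z=z/\|z\|$. We choose the numbers $h_j$ successively so that the following holds.

$(S_j)$ *There is $\eta>0$ with this property. If $z\in W_j$, $\|z\|>1/\eta$ and $\|\hat z-a_j\|<\eta$, then every shortest path in $W_j$ from $0$ to $z$ has an inscribed polygon $0=z_0,z_1,\dots,z_j=z$ with $\angle(z_i-z_{i-1},a_i)<\epsilon$ for all $i\le j$.*

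Statement $(S_1)$ is trivial. Assume $(S_j)$ with $j<N$, and suppose that $(S_{j+1})$ fails for every choice $h_{j+1}=h>0$. Then for each $h$ there is a shortest path in $W_{j+1}$ without the required polygon, whose end point $z$ satisfies
$$\|z\|>h^2,\qquad\|\hat z-a_{j+1}\|<1/h.$$
We let $h\to\infty$. By (5.2), $z\notin W_j$ for large $h$, so $z\in A_{j+1}$.

We first bound the length of this path from above. Put $b=\langle\nu_{j+1},a_j\rangle$. From $\langle m_j,a_j\rangle=1$ and $m_j=a_{j+1}+\mu\nu_{j+1}$ we obtain
$$\mu b=1-\langle a_{j+1},a_j\rangle>0 ,$$
where $a_{j+1}\ne a_j$ by (5.2). The point $w^*=h_j\nu_j+(h/b)a_j$ lies in $A_j\cap A_{j+1}$. Go from $0$ to $h_j\nu_j$ by a fixed path in $W_j$, then straight to $w^*$, and then straight to $z$. This curve lies in $W_{j+1}$. Since $\|w^*\|=O(h)=o(\|z\|)$, its length is
$$O(1)+\frac hb+\|z-w^*\|=\|z\|+\frac hb\bigl(1-\langle a_{j+1},a_j\rangle\bigr)+o(h)=\|z\|+\mu h+o(h).\tag{5.3}$$

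Now let $w$ be the first point of the shortest path that lies in $A_{j+1}$. Then $\langle\nu_{j+1},w\rangle=h$, so $\|w\|\ge h$. The arc from $0$ to $w$ lies in the closed set $W_j$, and is a shortest path there. The length of the whole path is at least
$$\|w\|+\|z-w\|\ge\|w\|+\|z\|-\langle\hat z,w\rangle .$$
Comparing with (5.3), we get
$$\|w\|\le\langle a_{j+1},w\rangle+\mu h+o(\|w\|)=\langle m_j,w\rangle+o(\|w\|).$$

Since $w\in W_j$, we have $\langle\nu_i,w\rangle\ge0$ for some $i\le j$. By Lemma 5.1, every cluster point of $\hat w$ equals $a_j$. So $\hat w\to a_j$, and $(S_j)$ applies to the arc from $0$ to $w$ when $h$ is large. Moreover $h/\|w\|\to b$. Hence $\|w\|=o(\|z\|)$, and the direction of $z-w$ tends to $a_{j+1}$. Appending $z$ to the polygon given by $(S_j)$ produces the required polygon. This contradiction completes the induction.

Finally, let $C=\{z:\langle\nu_i,z\rangle\le h_i,\ 1\le i\le N\}$. This polyhedron has nonempty interior, and $W_N=\mathbb R^n\setminus\operatorname{int}C$. Its boundary contains $0$ and, for large $R$, the point $z=h_N\nu_N+Ra_N$. After projecting by $P_C$, we may take a shortest path $c$ from $0$ to $z$ in $W_N$ that lies on $\partial C$. For large $R$, statement $(S_N)$ gives
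$$\operatorname{tc}(c)\ge\sum_{j=1}^{N-1}\angle(a_j,a_{j+1})-2N\epsilon .$$

Intersect $C$ with a cube whose interior contains the closed ball of radius $\operatorname{length}(c)$ about $0$. Then $c$ is a shortest path on the boundary of the resulting polytope. Let $\epsilon\to0$. ■

Long admissible polygons are obtained by winding helices around helices.

**Theorem 5.3** *For $n\ge2$ we have $T_n\ge\pi\,5^{(n-3)/4}$, and the bound is approached on polytopes.*

**Proof.** Let $p=\lfloor n/2\rfloor$ and fix $t_*\in(0,\pi)$. Consider curves
$$g(t)=(r_1e^{i\theta_1t},\dots,r_pe^{i\theta_pt})\in\mathbb C^p\subset\mathbb R^n .$$
They have constant norm $R$ and constant speed $\sigma$, and
$$G(\tau):=\langle g'(t),g(t+\tau)-g(t)\rangle=\sum_l r_l^2\theta_l\sin(\theta_l\tau),\qquad G'(0)=\sigma^2 .$$

We claim that one can have $G>0$ on $(0,t_*]$ and $\sigma^2=5^{p-1}$, with $R$ arbitrarily close to 1. For $p=1$ take $r_1=\theta_1=1$. Given such a curve, add a coordinate with frequency $\theta$ and radius $2\sigma/\theta$. The squared speed becomes $5\sigma^2$, and $G$ becomes
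$$\widetilde G(\tau)=G(\tau)+4\sigma^2\sin(\theta\tau)/\theta .$$
Since $\sin s\ge-0.22\,s$ for $s\ge0$, we have $\widetilde G(\tau)\ge G(\tau)-0.88\,\sigma^2\tau$. This is positive on an interval $(0,\tau_0]$ that does not depend on $\theta$. For large $\theta$, $\widetilde G$ is also positive on $[\tau_0,t_*]$, and the new radius is as small as we wish. The claim follows by induction.

Put $h=t_*/N$ and $m_j=g(jh)$ for $0\le j\le N$. The vertices have equal norms and the edges have equal lengths. For $1\le i<j\le N$,
$$\langle m_i-m_{i-1},m_j-m_i\rangle=\int_0^h\bigl[G((j-i)h+s)-G(s)\bigr]\,ds .$$
The function $G$ is strictly increasing on some interval $[0,\tau_1]$. For large $N$, its minimum on $[\tau_1,t_*]$ exceeds its maximum on $[0,h]$. The integrand is then positive, so (5.1) holds.

Dividing by the common norm $R_N$ of the midpoints, we obtain an admissible polygon. Since $R_N\to R$, Proposition 5.1 gives
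$$T_n\ge\sum_{j=1}^{N-1}\frac{\|g((j+1)h)-g((j-1)h)\|}{2R_N}\ \longrightarrow\ \frac{t_*\sigma}{R}\qquad(N\to\infty).$$
Letting $R\to1$ and $t_*\to\pi$, we conclude that $T_n\ge\pi\,5^{(p-1)/2}\ge\pi\,5^{(n-3)/4}$. ■

## 6 Conclusion

The constant in the localization (1.4) cannot be improved. Replacing distance by length in it costs a factor exponential in the dimension, even for convex functions. What can be improved is the distance in the Fejér inequality, and in the situations of Theorems 4.1 and 4.3 the improved inequality is exact. Its extremal trajectories show that shortest paths on convex hypersurfaces have bounded total curvature in every dimension, with $T_n=e^{\Theta(n)}$.

We have not determined $\Lambda(x,C)$ for nonsmooth convex bodies, for initial points that violate Assumption B, or on curved manifolds. In those cases (3.2) is proved only as a necessary condition. The exponential growth rate of $T_n$, which lies between $5^{1/4}$ and $4$, also remains open.
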